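\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Escape directions]{Escape Directions for Ergodic Averages of Non-Expansive Operators on Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a non-expansive operator with no fixed point. In finite dimensions, Lins proved that some linear functional tends to $+\infty$ along every orbit of $T$. Ryu obtained such functionals from non-zero cosmic accumulation points, and showed that these points need not exist in infinite dimensions.

This paper proves that Lins's theorem holds in every real Hilbert space for the ergodic averages and for the Halpern iterates, and finds the optimal rate. Let $z^k$ be either sequence and let $g\ge0$ be nondecreasing. A unit vector $\nu$ with $\langle\nu,z^k\rangle\ge g(\|z^k\|)$ for large $k$ exists for every such $T$ if and only if $\int_1^\infty g(R)^2R^{-3}\,dR<\infty$. Ryu's example is a worst case. For proximal-gradient operators with step size at most $1/L$, the same law holds for the iterates themselves. Escape directions can fail to exist for norms arbitrarily close to a Hilbert norm.
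\end{abstract}

\maketitle

\section{Introduction}

Let $\cH$ be a real Hilbert space of any dimension, and let $T:\cH\to\cH$ be non-expansive and \emph{without fixed points}. Given $x^0\in\cH$, consider the iterates, their ergodic averages, and the Halpern iterates \cite{Halpern}:
\begin{equation}\label{eq:seq}
x^{k}=T(x^{k-1}),\qquad
\bar x^k=\frac1{k+1}\sum_{i=0}^k x^i,\qquad
y^k=\frac{x^0+k\,T(y^{k-1})}{k+1},
\end{equation}
where $y^0=x^0$. We ask whether these sequences leave for infinity in some direction.

Pazy \cite{Pazy} showed that $x^k=-kv+o(k)$, where $v$ is the minimal displacement vector of $T$. This answers the question when $v\neq0$. When $v=0$, Bauschke et al.\ \cite{BDM} conjectured that $x^k/\|x^k\|$ still converges in finite dimensions, and Ryu \cite{Ryu} disproved this. A weaker statement, due to Lins \cite{Lins}, does hold in finite dimensions: there is a $\nu$ such that
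\begin{equation}\label{eq:lins}
\langle\nu,x^k\rangle\to+\infty\qquad\text{for every }x^0.
\end{equation}
We call $\nu$ an \emph{escape direction} of a sequence $\{z^k\}$ if $\langle\nu,z^k\rangle\to+\infty$.

There are two obstacles in infinite dimensions. The first is that \eqref{eq:lins} is false, since Edelstein \cite{Edelstein} constructed an isometry with no fixed point whose orbits return to a bounded set infinitely often. A theorem for all $T$ must therefore average the iterates or discard some of them.

The second is that the known escape directions are limits of unit vectors, and in infinite dimensions such limits can vanish. Ryu takes $\nu$ to be a non-zero \emph{cosmic accumulation point}, that is, a non-zero weak accumulation point of $x^k/\|x^k\|$. He also gives a gradient descent operator on $\ell^2$ for which $x^k/\|x^k\|\rightharpoonup0$. Divergence in norm is of no help by itself: the sequence $\sqrt k\,e_k$ in $\ell^2$ has no escape direction.

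\subsection{Contribution and organization of this paper}

This paper shows that the second obstacle costs only about the square root of a logarithm. For every $T$ as above and every $\varepsilon>0$, there is a unit vector $\nu$ such that
\begin{equation}\label{eq:log}
\Big\langle\nu,\frac{\bar x^k}{\|\bar x^k\|}\Big\rangle\ \ge\ \frac1{(\log\|\bar x^k\|)^{1/2+\varepsilon}}
\end{equation}
for every $x^0$ and all large $k$. The statement is false for $\varepsilon=0$. More precisely, call a nondecreasing function $g:[0,\infty)\to[0,\infty)$ a \emph{rate}. The bound $\langle\nu,\bar x^k\rangle\ge g(\|\bar x^k\|)$ can be guaranteed for large $k$ exactly when
\begin{equation}\label{eq:test}
\int_1^\infty\frac{g(R)^2}{R^3}\,dR<\infty .
\end{equation}

Section~\ref{s:prelim} puts the averages and the Halpern iterates in a common form.

Section~\ref{s:pos} proves that \eqref{eq:test} is sufficient. A single $\nu$ serves the averages, the Halpern iterates, and a subsequence of the iterates, from all starting points. For the full sequence $\{x^k\}$, we obtain the same rates when $T$ is a proximal-gradient operator with step size at most $1/L$. We obtain \eqref{eq:lins}, without a rate, when $T$ is affine and averaged. We do not settle \eqref{eq:lins} for general averaged operators.

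Section~\ref{s:count1} proves that \eqref{eq:test} is necessary, even for the single operator of Ryu.

Section~\ref{s:count2} shows that the Hilbert norm is essential. For norms on $\ell^2$ arbitrarily close to the usual one, the averages and the Halpern iterates may have no escape direction.

\section{Preliminaries}\label{s:prelim}

\begin{lem}\label{lem:start}
Let $T$ be non-expansive on a normed space. Replacing $x^0$ by $0$ moves each of $x^k$, $\bar x^k$, and $y^k$ by at most $\|x^0\|$.
\end{lem}
\begin{proof}
For $x^k$ and $y^k$, use induction on $k$. For $\bar x^k$, average the bounds for $x^0,\dots,x^k$.
\end{proof}

From here to the end of Section~\ref{ss:narrow}, we take $x^0=0$. We say $k$ is a \emph{record time} of $T$ if $\|T^k(0)\|\ge\|T^i(0)\|$ for all $i\le k$. Write $\beta_k=k/(k+1)$.

We treat the averages and the Halpern iterates as means of random points $Z^k$. For the averages, $Z^k=x^i$ with $i$ uniform on $\{0,\dots,k\}$. For the Halpern iterates, $Z^k=y^k$ is deterministic. In both cases, put
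\[
z^k=\E Z^k,\qquad d_k=\E\|T(Z^k)\|^2-\E\|Z^k\|^2 .
\]
So $z^k$ is $\bar x^k$ or $y^k$, and
\begin{equation}\label{eq:rec}
z^0=0,\qquad z^k=\beta_k\,\E T(Z^{k-1})\quad\text{for }k\ge1 .
\end{equation}

\begin{lem}\label{lem:out}
In both cases, $d_k\ge0$ for all $k$.
\end{lem}
\begin{proof}
For the averages, the sum telescopes to $d_k=\|x^{k+1}\|^2/(k+1)$.

For the Halpern iterates, we use the potential function behind their $O(1/k)$ residual bound \cite{Lieder,ParkRyu}. Let
\[
r^k=T(y^k)-y^k,\qquad V_k=(k+1)\big(2\langle r^k,y^k\rangle-k\|r^k\|^2\big).
\]
The definition of $y^{k+1}$ gives
\[
y^{k+1}-y^k=r^k-\frac{y^{k+1}}{k+1}=\frac{(k+1)r^k-y^k}{k+2},
\]
and non-expansiveness gives
\[
2\langle r^{k+1}-r^k,\,y^{k+1}-y^k\rangle+\|r^{k+1}-r^k\|^2\le0 .
\]
Pair $r^{k+1}$ with the first expression for $y^{k+1}-y^k$, and $r^k$ with the second. The left-hand side becomes $(V_k-V_{k+1})/((k+1)(k+2))$. Hence $V_k\ge V_0=0$, and $d_k=2\langle r^k,y^k\rangle+\|r^k\|^2\ge0$.
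\end{proof}

Let $Z$ and $\tilde Z$ be independent, each of either type. Expanding
\[
\E\|T(Z^{j-1})-T(\tilde Z^{k-1})\|^2\le\E\|Z^{j-1}-\tilde Z^{k-1}\|^2
\]
and using \eqref{eq:rec}, we get for $j,k\ge1$
\begin{equation}\label{eq:pair}
2\langle z^j,\tilde z^k\rangle\ge\beta_j\beta_k\big(2\langle z^{j-1},\tilde z^{k-1}\rangle+d_{j-1}+\tilde d_{k-1}\big).
\end{equation}

The next lemma is classical. We include its short proof.

\begin{lem}\label{lem:unb}
If $T$ has no fixed point, all three sequences of \eqref{eq:seq} are unbounded. In particular, there are infinitely many record times.
\end{lem}
\begin{proof}
Suppose $\{z^k\}$ is bounded. For any $w\in\cH$, Lemma~\ref{lem:out} and the inequality $\E\|T(Z^k)-T(w)\|^2\le\E\|Z^k-w\|^2$ give
\[
\|T(w)\|^2-2\langle z^{k+1}/\beta_{k+1},T(w)\rangle\le\|w\|^2-2\langle z^k,w\rangle .
\]
Average this over $k<n$. The averages of $z^k$ and of $z^{k+1}/\beta_{k+1}$ differ by $o(1)$, so along a subsequence they converge weakly to a common limit $p$. In the limit, $\|T(w)-p\|\le\|w-p\|$ for all $w$. Taking $w=p$ gives a fixed point, a contradiction. Finally, $\{x^k\}$ is unbounded because $\{\bar x^k\}$ is.
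\end{proof}

\section{Positive results}\label{s:pos}

\subsection{Narrow sets}\label{ss:narrow}

We say a set $\Gamma\subset\cH$ is \emph{narrow} if
\[
2\langle z,z'\rangle\ge\min\{\|z\|^2,\|z'\|^2\}\qquad\text{for all }z,z'\in\Gamma .
\]
Equivalently, $\|z-z'\|\le\max\{\|z\|,\|z'\|\}$. An orbit need not be narrow, as a rotation about a distant center shows. Its averages always are.

\begin{lem}\label{lem:narrow}
Let $\{z^k\}$ be $\{\bar x^k\}$, or $\{y^k\}$, or the subsequence of $\{x^k\}$ at record times. Then
\begin{equation}\label{eq:narrow}
2\langle z^j,z^k\rangle\ge\|z^j\|^2\qquad\text{for }j\le k .
\end{equation}
So each of the three is a narrow set. If $T$ has no fixed point, then $\|z^k\|\to\infty$.
\end{lem}
\begin{proof}
\emph{Averages.} Write $f(i)=\|x^i\|^2$, $S_m=\sum_{i<m}x^i$, and $F_m=\sum_{i<m}f(i)$. For $i\le l$, non-expansiveness gives $\|x^l-x^i\|\le\|x^{l-i}\|$, that is,
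\[
2\langle x^i,x^l\rangle\ge f(i)+f(l)-f(l-i).
\]
Let $1\le m\le n$, and sum this over $0\le i<m\le l<n$. Each value of $l-i$ lies in $\{1,\dots,n-1\}$ and occurs at most $\min\{m,n-m\}$ times. Therefore
\begin{align*}
2\langle S_m,S_n-S_m\rangle
&\ge(n-m)F_m+m(F_n-F_m)-\min\{m,n-m\}F_n\\
&\ge\max\{n-2m,0\}\,F_m\\
&\ge\frac{n-2m}{m}\|S_m\|^2,
\end{align*}
where the last line uses $\|S_m\|^2\le mF_m$. Adding $2\|S_m\|^2$ gives $2\langle S_m,S_n\rangle\ge(n/m)\|S_m\|^2$. This is \eqref{eq:narrow} with $j=m-1$ and $k=n-1$.

\emph{Halpern iterates.} We use induction on $j$. The case $j=0$ is trivial. For $1\le j\le k$, the induction hypothesis, \eqref{eq:pair}, and Lemma~\ref{lem:out} give
\[
2\langle y^j,y^k\rangle\ge\beta_j\beta_k\big(\|y^{j-1}\|^2+d_{j-1}\big)
=\beta_j\beta_k\|T(y^{j-1})\|^2\ge\|y^j\|^2,
\]
since $\beta_k\ge\beta_j$.

\emph{Record times.} If $k$ is a record time and $j\le k$, then $\|x^k-x^j\|\le\|x^{k-j}\|\le\|x^k\|$. This is \eqref{eq:narrow}.

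Finally, \eqref{eq:narrow} implies $\|z^j\|\le2\|z^k\|$ for $j\le k$. So the last claim follows from Lemma~\ref{lem:unb}.
\end{proof}

\begin{lem}\label{lem:cross}
Any two points from the three sets of Lemma~\ref{lem:narrow} have a nonnegative inner product.
\end{lem}
\begin{proof}
Within one set, this is \eqref{eq:narrow}. Induction with \eqref{eq:pair} and Lemma~\ref{lem:out} gives $\langle\bar x^j,y^k\rangle\ge0$.

Now let $z^k$ be $\bar x^k$ or $y^k$, and let $m_i=\max_{l\le i}\|x^l\|^2$. We claim
\[
2\langle x^i,z^k\rangle\ge\|x^i\|^2-m_i\qquad\text{for all }i,k\ge0 .
\]
The right-hand side is never positive, so the claim holds if $i=0$ or $k=0$. Otherwise, expand $\E\|x^i-T(Z^{k-1})\|^2\le\E\|x^{i-1}-Z^{k-1}\|^2$, and use $d_{k-1}\ge0$ and induction:
\begin{align*}
2\langle x^i,z^k\rangle
&\ge\beta_k\big(2\langle x^{i-1},z^{k-1}\rangle+\|x^i\|^2-\|x^{i-1}\|^2\big)\\
&\ge\beta_k\big(\|x^i\|^2-m_{i-1}\big)
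\ \ge\ \beta_k\big(\|x^i\|^2-m_{i}\big)\ \ge\ \|x^i\|^2-m_i .
\end{align*}
At a record time, $\|x^i\|^2=m_i$.
\end{proof}

The next lemma replaces compactness of the unit sphere.

\begin{lem}\label{lem:dual}
Let $\Gamma$ be narrow, let $\varphi\in L^2(0,\infty)$, and let $h(t)=\int_0^t\varphi$. Then there is a $\nu$ in the closed convex cone generated by $\Gamma$ such that
\[
\|\nu\|\le\sqrt2\,\|\varphi\|_{L^2},\qquad
\langle\nu,z\rangle\ge h(\|z\|^2)\quad\text{for all }z\in\Gamma .
\]
\end{lem}
\begin{proof}
The constraint for $z=0$ is trivial. Take non-zero $z_1,\dots,z_n\in\Gamma$, write $t_i=\|z_i\|^2$, and minimize
\[
\frac12\Big\|\sum_i a_iz_i\Big\|^2-\sum_i a_ih(t_i)\qquad\text{over }a\in[0,\infty)^n .
\]
A minimizer $a$ exists because $\|\sum_i a_iz_i\|^2\ge\sum_i a_i^2t_i$. Put $\nu=\sum_i a_iz_i$. The optimality conditions say $\langle\nu,z_i\rangle\ge h(t_i)$, with equality when $a_i>0$. By Cauchy--Schwarz and narrowness,
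\begin{align*}
\|\nu\|^2=\sum_i a_ih(t_i)
&=\int_0^\infty\varphi\,\sum_i a_i\mathbf 1_{[0,t_i]}\\
&\le\|\varphi\|_{L^2}\Big(\sum_{i,j}a_ia_j\min\{t_i,t_j\}\Big)^{1/2}
\le\sqrt2\,\|\varphi\|_{L^2}\|\nu\| .
\end{align*}
So any finitely many of the constraints can be met in the intersection of the cone with the closed ball of radius $\sqrt2\|\varphi\|_{L^2}$. This set is weakly compact and the constraints are weakly closed. Hence all of them can be met at once.
\end{proof}

\subsection{Results}

\begin{thm}\label{thm:main}
Let $T:\cH\to\cH$ be non-expansive with no fixed point, and let the rate $g$ satisfy \eqref{eq:test}. Then there is a unit vector $\nu$ with the following property. For any $x^0\in\cH$, let $\{z^k\}$ be $\{\bar x^k\}$, or $\{y^k\}$, or the subsequence of $\{x^k\}$ at the record times of $T$. Then
\[
\langle\nu,z^k\rangle\to+\infty,\qquad
\langle\nu,z^k\rangle\ge g(\|z^k\|)\quad\text{for all large }k .
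\]
\end{thm}
\begin{proof}
For $t_0\ge1$, define
\[
\varphi(t)=\frac{g(4\sqrt t)+t^{1/4}}{t}\,\mathbf 1_{[t_0,\infty)}(t),\qquad h(t)=\int_0^t\varphi .
\]
The substitution $R=4\sqrt t$ and \eqref{eq:test} show that $\varphi\in L^2$. Choose $t_0$ so large that $3\sqrt2\|\varphi\|_{L^2}\le1$. For $R^2\ge4t_0$,
\begin{equation}\label{eq:h}
h(R^2)\ge\int_{R^2/4}^{R^2}\varphi\ge g(2R)+\sqrt{R/2},
\end{equation}
since $\log4\ge1$.

First let $x^0=0$. Apply Lemma~\ref{lem:dual} to each of the three narrow sets of Lemma~\ref{lem:narrow}, and let $\nu$ be the sum of the three resulting vectors. Then $\|\nu\|\le1$. By Lemma~\ref{lem:cross}, each summand has a nonnegative inner product with every point of all three sets. So
\[
\langle\nu,z^k\rangle\ge h(\|z^k\|^2)\ge0
\]
for all three sequences. Since $\|z^k\|\to\infty$, \eqref{eq:h} shows that $\nu\ne0$. The inequality survives when $\nu$ is replaced by $\nu/\|\nu\|$.

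Now let $\tilde z^k$ be the corresponding sequence started from an arbitrary $x^0$. By Lemma~\ref{lem:start} and \eqref{eq:h}, for large $k$ we have $\|\tilde z^k\|\le2\|z^k\|$ and
\[
\langle\nu,\tilde z^k\rangle\ge g(\|\tilde z^k\|)+\sqrt{\|z^k\|/2}-\|x^0\| .
\]
Both claims follow.
\end{proof}

The rate $g(R)=R/(\log(e+R))^{p}$ with $1/2<p\le1$ satisfies \eqref{eq:test}. Taking $p<1/2+\varepsilon$ gives \eqref{eq:log}.

Baillon's ergodic theorem \cite{Baillon} states that $\bar x^k$ converges weakly to a fixed point whenever $T$ has one. Theorem~\ref{thm:main} completes it to an alternative.

\begin{cor}
For a non-expansive $T:\cH\to\cH$, exactly one of the following holds.
\begin{enumerate}
\item For every $x^0$, the averages $\bar x^k$ converge weakly to a fixed point.
\item There is a $\nu$ such that $\frac1{k+1}\sum_{i=0}^k\langle\nu,x^i\rangle\to+\infty$ for every $x^0$.
\end{enumerate}
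\end{cor}

For two classes of operators, no averaging is needed. The first includes proximal operators, gradient descent, and alternating projections between two closed convex sets.

\begin{thm}\label{thm:fb}
Let $f:\cH\to\R$ be convex with an $L$-Lipschitz gradient, let $\psi$ be closed, convex, and proper, and assume $f+\psi$ has no minimizer. Let
\[
T=\Prox_{\gamma\psi}\circ(I-\gamma\nabla f),\qquad 0<\gamma\le1/L .
\]
If the rate $g$ satisfies \eqref{eq:test}, there is a unit vector $\nu$ such that, for every $x^0$, we have $\langle\nu,x^k\rangle\to+\infty$ and $\langle\nu,x^k\rangle\ge g(\|x^k\|)$ for all large $k$.
\end{thm}
\begin{proof}
The operator $T$ is non-expansive, and its fixed points are the minimizers of $F=f+\psi$ \cite{BC}. We use the standard inequality
\[
2\gamma\big(F(T(x))-F(w)\big)\le\|x-w\|^2-\|T(x)-w\|^2,
\]
which holds for all $x$ and all $w$ with $F(w)<\infty$; cf.\ \cite[Lemma~2.3]{BT}. It is the sum of the descent lemma for $f$, the gradient inequality for $f$ at $x$, and the subgradient inequality for $\psi$ at $T(x)$.

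Let $x^0=0$. Taking $x=w=x^i$ shows that $F(x^i)$ is nonincreasing for $i\ge1$. Taking $x=x^i$ and $w=x^k$ then gives $\|x^{i+1}-x^k\|\le\|x^i-x^k\|$ for $0\le i<k$. Hence $\|x^j-x^k\|\le\|x^k\|$ for $j\le k$, which is \eqref{eq:narrow}. So the whole orbit is narrow, and $\|x^k\|\to\infty$ as in Lemma~\ref{lem:narrow}. Now repeat the proof of Theorem~\ref{thm:main} with this one set.
\end{proof}

\begin{thm}\label{thm:affine}
Let $T(x)=Ux+b$ have no fixed point, where $U=(1-\theta)I+\theta W$ with $0<\theta<1$ and $W$ a linear operator on $\cH$ of norm at most $1$. Then \eqref{eq:lins} holds for some $\nu$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:start}, we may take $x^0=0$, so $x^k=\sum_{i<k}U^ib$. Let $A=I-U$. It is standard that $A$ is monotone, that $\ker A=\ker A^*$, and that $U^k$ converges strongly to the projection onto $\ker A$ \cite{BC}. If the projection $\nu$ of $b$ onto $\ker A$ is non-zero, then $\langle\nu,x^k\rangle=k\|\nu\|^2$. So assume $b\perp\ker A$.

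For $\lambda>0$, let
\[
u_\lambda=\lambda(I+\lambda A)^{-1}b,\qquad B_\lambda=I-(I+\lambda A)^{-1}.
\]
Then $\|B_\lambda\|\le1$, and $Ax^k=b-U^kb$ gives $B_\lambda x^k=u_\lambda-U^ku_\lambda$. Since $u_\lambda=\lambda(b-Au_\lambda)$ is orthogonal to $\ker A$, we have $U^ku_\lambda\to0$. Also $\|u_\lambda\|\to\infty$ as $\lambda\to\infty$, because the weak limit of a bounded subsequence would solve $Au=b$.

Choose $\lambda_j$ such that $u_j=u_{\lambda_j}$ has $\|u_j\|\ge2^j$, and let $\nu=\sum_j B_{\lambda_j}^*u_j/\|u_j\|^2$. Then
\[
\langle\nu,x^k\rangle=\sum_j\Big(1-\frac{\langle u_j,U^ku_j\rangle}{\|u_j\|^2}\Big).
\]
Every term is nonnegative and tends to $1$, so the sum tends to $+\infty$.
\end{proof}

\subsection{Interpretation via cones}

The kernel $\min\{s,t\}$ is the covariance of Brownian motion, and the functions $h$ of Lemma~\ref{lem:dual} form its Cameron--Martin space. If we use $\|z\|^2$ as time, a narrow set is at least half as correlated as Brownian motion. So its direction can become orthogonal to the earlier ones only gradually, on the scale $\log\|z\|$. This has a non-asymptotic form that does not depend on the dimension.

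\begin{cor}
Let $T:\cH\to\cH$ be non-expansive, with or without fixed points. Let $x^0=0$ and $0<r\le R$. There is a unit vector $\nu$ such that
\[
\Big\langle\nu,\frac{\bar x^k}{\|\bar x^k\|}\Big\rangle\ge\frac1{\sqrt{2+\log(R/r)}}
\qquad\text{whenever }r\le\|\bar x^k\|\le R .
\]
\end{cor}
\begin{proof}
Apply Lemmas~\ref{lem:narrow} and \ref{lem:dual} with $h(t)=\min\{t/r,\sqrt t,R\}$. Here $\|h'\|_{L^2}^2=1+\frac12\log(R/r)$.
\end{proof}

Ryu views a non-zero $q$ with $\langle T(x)-x,q\rangle\ge0$ for all $x$ as a fixed point at infinity. Escape directions exist even when there is no such $q$. For example, the operator $(T(x))_i=x_i+2^{-i}(1-x_i)$ on $\ell^2$ has no fixed point, and the range of $T-I$ is dense.

\subsection{Relationship to existing work}

The closest earlier results are finite dimensional.

\begin{thm}[Lins \cite{Lins}]
If $T$ is non-expansive on a finite dimensional normed space and has no fixed point, then some linear functional tends to $+\infty$ along every orbit.
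\end{thm}

\begin{thm}[Corollary~21 of \cite{GV}]
If $T$ is non-expansive on a finite dimensional normed space, then for each $x^0$ there is a linear functional $\phi$ of norm $1$ such that $\phi(x^k)\ge\phi(x^0)+k\inf_x\|T(x)-x\|$ for all $k$.
\end{thm}

When the infimum is positive, the second theorem holds in all Banach spaces, by Kohlberg and Neyman \cite{KN}. Guti\'errez and Karlsson \cite{GK} point out that the functional produced by that proof may be $0$ when the infimum is $0$. For $\ell^1$, they prove that the orbit of $0$ lies in a half-space.

In Hilbert space, Corollary~5.2 of \cite{Ryu} derives \eqref{eq:lins} from the existence of a non-zero cosmic accumulation point. As noted in \cite{GK}, its proof also uses $x^{k+1}-x^k\to0$. Theorem~\ref{thm:main} needs neither hypothesis, but it does not cover the full sequence $\{x^k\}$ and does not assert monotonicity. We know of no earlier theorem that provides an escape direction, with or without a rate, for the averages of every non-expansive operator without fixed points on a Hilbert space.

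Several ingredients are borrowed. Record times are a standard device in Denjoy--Wolff theory; see Karlsson \cite{Karlsson}. The inequality $\|x^{i+1}-x^k\|\le\|x^i-x^k\|$ in Theorem~\ref{thm:fb} is self-contractedness in the sense of Daniilidis, Ley, and Sabourau \cite{DLS}. It was shown for proximal-gradient iterates by B\"ohm and Daniilidis \cite{BD}. The minimization in Lemma~\ref{lem:dual} is the usual dual of a maximum-margin problem.

\section{Counter example: the logarithm cannot be removed}\label{s:count1}

In this section, $T:\ell^2\to\ell^2$ is the operator of \cite[Section~4]{Ryu}:
\[
(T(x))_i=x_i+i^{-2}\min\{1,e^{-x_i}\},\qquad i=1,2,\dots.
\]
It has no fixed point. It is a gradient step of size $1$ on a convex function with a $1$-Lipschitz gradient, so Theorems~\ref{thm:main} and \ref{thm:fb} both apply. We show that neither theorem holds for any further rate.

\begin{thm}\label{thm:sharp}
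Let $\{z^k\}$ be any of the sequences \eqref{eq:seq} for this $T$, from any starting point. If $\nu\in\ell^2$ and a rate $g$ satisfy $\langle\nu,z^k\rangle\ge g(\|z^k\|)$ for all large $k$, then \eqref{eq:test} holds.
\end{thm}

\subsection{Coordinate-wise bounds}

\begin{lem}\label{lem:coord}
Let $x^0=0$. Then $0\le z_i^k\le\log(1+2k/i^2)$, and $z_i^k\ge1/6$ when $k\ge i^2$.
\end{lem}
\begin{proof}
Fix $i$ and write $\alpha=i^{-2}$. The sequence $x_i^k$ increases from $0$. Since $1+s\le e^s\le1+2s$ on $[0,1]$, each step increases $e^{x_i^k}$ by an amount in $[\alpha,2\alpha]$. Hence
\[
\log(1+k\alpha)\le x_i^k\le\log(1+2k\alpha).
\]
Clearly $0\le\bar x_i^k\le x_i^k$. Since $s+\alpha e^{-s}$ is nondecreasing on $[0,\infty)$, induction gives $0\le y_i^k\le x_i^k$. This proves the first claim.

Now let $k\alpha\ge1$. For $l\le k$ we have $x_i^l\ge\log(1+l/k)\ge(l/k)\log2$. So $x_i^k\ge\bar x_i^k\ge\frac12\log2\ge1/6$. Finally,
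\[
(k+1)y_i^k=\sum_{l=1}^k l\alpha e^{-y_i^{l-1}}\ge\frac{k(k+1)\alpha}{2(1+2k\alpha)}\ge\frac{k+1}6 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

First let $x^0=0$, and consider the times $k=4^j$. Lemma~\ref{lem:coord} gives $\|z^{4^j}\|\ge2^{j/2}/6$. It also shows that the part of $z^{4^j}$ on the coordinates $2^m\le i<2^{m+1}$ has norm at most $2^{j/2}\kappa_{j-m}$, where
\[
\kappa_l=2^{-l/2}\log(1+2\cdot4^l),\qquad\sum_{l\in\mathbb Z}\kappa_l<\infty .
\]
Let $b_m$ be the norm of the part of $\nu$ on the same coordinates, so $\sum_m b_m^2<\infty$. Then $2^{-j/2}|\langle\nu,z^{4^j}\rangle|\le\sum_m\kappa_{j-m}b_m$, and Young's inequality gives
\[
\sum_j2^{-j}\langle\nu,z^{4^j}\rangle^2<\infty .
\]

By Lemma~\ref{lem:start}, this series converges for every starting point, and $\|z^{4^j}\|\ge\rho_j:=2^{j/2}/7$ for large $j$. The hypothesis now gives $\sum_j g(\rho_j)^2/\rho_j^2<\infty$. Since
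\[
\int_{\rho_{j-1}}^{\rho_j}\frac{g(R)^2}{R^3}\,dR\le\frac{g(\rho_j)^2}{2\rho_{j-1}^2}=\frac{g(\rho_j)^2}{\rho_j^2},
\]
we conclude that \eqref{eq:test} holds. \qed

\section{Counter example: norms close to a Hilbert norm}\label{s:count2}

Lins's theorem holds for every norm on $\R^n$. In this section, we show that Theorem~\ref{thm:main} does not survive an arbitrarily small change of norm.

Fix $0<\delta<1$, and define a norm on $\ell^2$, in the spirit of James's renorming, by
\[
N(x)^2=\sup_{n\ge1}\Big\{(1+\delta^2)x_n^2+\sum_{i>n}x_i^2\Big\}.
\]
Then $\|x\|\le N(x)\le\sqrt{1+\delta^2}\,\|x\|$.

\begin{thm}\label{thm:renorm}
There is an operator $T:\ell^2\to\ell^2$, non-expansive for $N$ and with no fixed point, such that
\[
\liminf_{k\to\infty}\,\langle\nu,\bar x^k\rangle=\liminf_{k\to\infty}\,\langle\nu,y^k\rangle=-\infty
\]
for every $\nu\ne0$ and every $x^0$.
\end{thm}

\subsection{General construction}

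Identify $\R^n$ with the span of $e_1,\dots,e_n$. For $u\in\R^{n-1}$ and $b\in\R$,
\begin{equation}\label{eq:N}
N(u+be_n)^2=\max\{N(u)^2+b^2,\ (1+\delta^2)b^2\}.
\end{equation}
Choose $w_n\in\R^{n-1}$ with $N(w_n)\le1$, so that every finitely supported rational vector $w$ with $N(w)\le1$ occurs infinitely often. Write $[b]_R=\min\{\max\{b,0\},R\}$.

We construct maps $T_n:\R^n\to\R^n$ that have Lipschitz constant $c_n<1$ for $N$ and satisfy $M_n:=\sup_xN(T_n(x))<\infty$. Start with $T_0=0$, $c_0=M_0=0$, and $k_0=1$. Given $T_{n-1}$, put
\[
s_n=2^{-n}/k_{n-1},\qquad R_n=k_ns_n,\qquad a_n=R_n^{2/3},\qquad\eta_n=M_{n-1}/a_n .
\]
Here the integer $k_n>k_{n-1}$ is chosen so large that
\begin{equation}\label{eq:choice}
R_n\ge n(1+M_{n-1}),\qquad\frac{\eta_n^2}{1-c_{n-1}}<\frac1{k_n}.
\end{equation}
This is possible because $\eta_n^2=O(k_n^{-4/3})$. Let $t_n(b)=s_n+(1-1/k_n)[b]_{R_n}$, and define
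\[
T_n(u+be_n)=[2-b/a_n]_1\,T_{n-1}(u)+\delta[b-2a_n]_{R_n}\,w_n+t_n(b)\,e_n .
\]
As the new coordinate grows, it first switches off $T_{n-1}$ and then drags the old coordinates along $w_n$. Clearly $M_n<\infty$.

\begin{lem}
$T_n$ has a Lipschitz constant $c_n<1$ for $N$.
\end{lem}
\begin{proof}
It is enough to check this on each of the half-spaces $b\ge2a_n$ and $b\le2a_n$. Take $u+be_n$ and $u'+b'e_n$ in the same half-space. Let $A=N(u-u')$, $B=|b-b'|$, and $q=1-1/k_n$, and let $D$ be the $N$-distance between the two images.

On $b\ge2a_n$, the first term of $T_n$ vanishes. So \eqref{eq:N} gives $D^2\le(\delta^2+q^2)B^2$, while the squared distance between the two points is at least $(1+\delta^2)B^2$.

On $b\le2a_n$, the second term vanishes. Write $c=c_{n-1}$. The first terms differ by at most $cA+\eta_nB$, and convexity gives $(cA+\eta_nB)^2\le cA^2+\eta_n^2B^2/(1-c)$. So
\[
D^2\le\max\Big\{cA^2+\Big(\frac{\eta_n^2}{1-c}+q^2\Big)B^2,\ q^2(1+\delta^2)B^2\Big\}.
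\]
By \eqref{eq:choice}, $\eta_n^2/(1-c)+q^2<1$. Comparing with \eqref{eq:N} finishes the proof.
\end{proof}

Let $P_n$ be the coordinate projection onto $\R^n$, and define $T(x)=\lim_nT_n(P_nx)$. If $x_i\le1$ for all $i>n$, then $a_i\ge1$ gives
\begin{equation}\label{eq:T}
T(x)=T_n(P_nx)+\sum_{i>n}t_i(x_i)e_i .
\end{equation}
The series converges because $0\le t_i(x_i)\le s_i+|x_i|$. So the limit exists for every $x\in\ell^2$. Each $T_n\circ P_n$ is non-expansive for $N$, and hence so is $T$.

\subsection{Proof of Theorem~\ref{thm:renorm}}

By Lemma~\ref{lem:start}, we may take $x^0=0$. Fix $n$, and note that $\sum_{i>n}k_ns_i\le1$. Induction on $k\le k_n$ shows that $x_i^k$ and $y_i^k$ lie in $[0,ks_i]$ for all $i>n$, so \eqref{eq:T} applies to $x^k$ and $y^k$.

In particular, up to time $k_n$ the $n$th coordinate is governed by $t_n$ alone, which is an affine self-map of $[0,R_n]$. Therefore $y_n^k=\bar x_n^k$, and by concavity in $k$,
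\[
x_n^k=R_n\big(1-(1-1/k_n)^k\big)\ge\frac k{k_n}(1-e^{-1})R_n .
\]
So $y_n^{k_n}=\bar x_n^{k_n}\ge R_n/4$.

For $b\in[0,R_n]$ we have $b\le t_n(b)\le b+s_n$, and hence
\[
N\big(T_n(u+be_n)-t_n(b)(e_n+\delta w_n)\big)\le M_{n-1}+2a_n+s_n=o(R_n)
\]
as $n\to\infty$. Let $z$ be $\bar x^{k_n}$ or $y^{k_n}$. It is a convex combination of $0$ and of points $T(x^k)$ or $T(y^k)$ with $k<k_n$. The coordinates of these points beyond the $n$th contribute $O(1)$. Thus
\[
z=z_n(e_n+\delta w_n)+o(R_n),\qquad z_n\ge R_n/4 .
\]
In particular, the orbit of $0$ is unbounded, so $T$ has no fixed point.

Given $\nu\ne0$, choose a finitely supported rational $w$ with $N(w)\le1$ and $\langle\nu,w\rangle<0$. Since $\langle\nu,e_n\rangle\to0$, we get $\langle\nu,z\rangle\to-\infty$ along the indices $n$ with $w_n=w$. \qed

\section{Conclusion}

We showed that the ergodic averages and the Halpern iterates of every non-expansive operator without fixed points on a Hilbert space have a common escape direction. We also determined exactly which rates can be guaranteed. So normalized averages can converge weakly to $0$, but in some fixed direction they do so only logarithmically. The result depends on the Hilbert norm itself, and not just on its topology.

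One case remains open. Edelstein's example does not rule out \eqref{eq:lins} for firmly non-expansive operators, whose iterates do diverge in norm. Theorems~\ref{thm:fb} and \ref{thm:affine} prove \eqref{eq:lins} for proximal-gradient operators with step size at most $1/L$ and for affine averaged operators, by unrelated arguments. We conjecture that it holds for every firmly non-expansive operator without fixed points on a Hilbert space.

\end{document}
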